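# How Many Agreement Labels Are Necessary for Worst-Group Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the classifier with the smallest worst-group error can require labels on points where all candidates agree. The minimax cost of this choice has been determined for two candidates and at most two groups. We determine it, up to universal constants, for $M$ candidates and $G$ groups, counting the two kinds of labels separately. With disagreement mass at most $q$, optimal worst-group error at most $\nu\ge q$, tolerance $\tau$, and failure level $\delta$, selection needs $\Theta(Gq^2\tau^{-2}\log(M/\delta))$ disagreement labels. For $G\ge2$, it needs $\Theta(G\nu\tau^{-2}\log(\min\{G,\log_2M\}/\delta))$ agreement labels. One selector attains both rates, so their sum is the total query complexity. The agreement cost per group therefore grows at most doubly logarithmically with the number of candidates, and this growth is unavoidable when there are many groups. The upper bound rests on a procedure that uses, on average, a constant number of moderately reliable estimates per group.

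## 1 Introduction

Selecting a model by its worst-group error protects groups that an average would overlook (Sagawa et al., 2020). It also changes which labels are informative. An average-risk comparison needs labels only where the candidates disagree (Sawade et al., 2012). A worst-group comparison depends on the errors that all candidates share, because those errors help decide which group is worst (Rittler and Chaudhuri, 2023).

Anonymous (2027, Theorem 2) quantifies this effect for two candidates whose disagreement mass is at most $q$ in each group. The minimax query count is $\Theta(q^2\tau^{-2}\log(1/\delta))$ with one group and $\Theta(\tau^{-2}\log(1/\delta))$ with two. That lower bound carries over to larger problems but does not grow with them. The accompanying upper-bound argument, applied to $M$ candidates and $G$ groups, costs $O(G\tau^{-2}\log(MG/\delta))$.

We ask how many labels of each kind are needed for general $M$ and $G$. Theorem 1 answers this throughout the original range of $q$, $\tau$, and $\delta$, with no logarithmic gap. Without a restriction on the optimal error, the total for $G\ge2$ is

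$$
\Theta\left(\frac{G}{\tau^2}\left[q^2\log M+\log\min\{G,\log_2M\}+\log\frac1\delta\right]\right). \tag{1}
$$

The middle term is the main difficulty. A union bound over the groups gives $\log G$, and estimating each candidate's maximum separately gives $\log M$. We show that the latter can be replaced by $\log\log M$. The key step finds a near-optimal candidate from $O(G)$ estimates of shared errors, even though a fraction $1/\operatorname{polylog}M$ of the estimates may be wrong (Theorem 2). Three lower-bound constructions show that every term is necessary. The same results give the minimax sample complexity of max-min grouped bandits (Corollary 1).

## 2 Related Work

**Worst-group learning with limited labels.** We use the oracle model of Anonymous (2027). Rittler and Chaudhuri (2023) estimate agreement and disagreement errors separately. In this model, their estimator and a union bound use $O(Gq^2\tau^{-2}\log(MG/\delta))$ disagreement labels and $O(G\tau^{-2}\log(G/\delta))$ agreement labels. For active multi-distribution learning, Zhang and Zhou (2025) reduce the additive term to $\widetilde O(G\nu/\tau^2)$ and prove an $\Omega(G\nu/\tau^2)$ lower bound for proper learners. For finite candidate sets, Theorem 1 raises that lower bound by the factor $\log(\min\{G,\log_2M\}/\delta)$ and matches it. Kuboyama (2026) finds that agreement labels also matter in selective prediction.

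Multi-distribution learning with a randomized predictor has a cost that is additive in $\log M$ and $G$, up to logarithms (Haghtalab et al., 2022; Zhang et al., 2024). The lower bound of Haghtalab et al. includes a term of the form $G\tau^{-2}\log(\min\{G,\log M\}/\delta)$, but it counts all samples rather than agreement labels. Zhang et al. show that returning a single candidate makes the cost multiplicative. Their model has general bounded losses and no choice of query points. Our disagreement bound holds for binary error and a learner that chooses the prediction pattern.

**Sequential selection and noisy queries.** Maximin identification (Garivier et al., 2016), bottleneck exploration (Du et al., 2021), and max-min grouped bandits (Wang and Scarlett, 2022) optimize related objectives. The worst-case analysis of Wang and Scarlett leaves a gap between the factors $\log(1/\delta)$ and $\log(G/\delta)$. The union bound over arms can be avoided for a single maximum (Feige et al., 1994; Even-Dar et al., 2006) and for Boolean formulas of small width (Kenyon and King, 1994). Theorem 2 allows arbitrary overlap and width.

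Our upper bound borrows the entropy potential of Russo and Van Roy (2016) and the passage from Bayesian to worst-case guarantees used by Bubeck et al. (2015). Two of the lower bounds adapt the averaging argument of Kalyanakrishnan et al. (2012) for subset selection. The third assigns a family of candidates to each group, as Zhang et al. (2024) do. It combines the hardness of testing codes with large dual distance (Ben-Sasson et al., 2005) with a simulation of noisy queries by a few exact ones (Feige et al., 1994; Gu et al., 2025).

## 3 Setting: Selection with a Stratum Oracle

There are $M\ge2$ binary candidates and $G$ groups. A stratum $s$ consists of a group $g(s)$ and a prediction vector $v_s\in\{0,1\}^M$, and has within-group mass $p_s$. These *metadata* are known. Each query to a stratum of positive mass returns an independent $\mathrm{Ber}(\theta_s)$ label, with $\theta_s$ unknown. The risks are

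$$
R_{mg}=\sum_{s:g(s)=g}p_s\big[v_{sm}+(1-2v_{sm})\theta_s\big],\qquad W_m=\max_gR_{mg},\qquad W^*=\min_mW_m.
$$

The regret of $m$ is $W_m-W^*$. A stratum is an *agreement* stratum if $v_s$ is constant and a *disagreement* stratum otherwise. Splitting the sum accordingly gives

$$
R_{mg}=d_{mg}+c_g, \tag{2}
$$

where the agreement contribution $c_g$ is common to all candidates.

Let $\mathcal P_{M,G}(q,\nu)$ be the class of instances with disagreement mass at most $q$ in every group and $W^*\le\nu$. Taking $\nu=1$ leaves the risks unrestricted. A selector is *admissible* if, on every instance in the class, it stops almost surely and returns a candidate with regret at most $\tau$ with probability at least $1-\delta$. Write $N_A$ and $N_D$ for its numbers of agreement and disagreement queries. Define

$$
A^*=\inf\sup_P\mathbb E_PN_A,\qquad D^*=\inf\sup_P\mathbb E_PN_D,\qquad T^*=\inf\sup_P\mathbb E_P[N_A+N_D].
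$$

Each infimum is over admissible selectors and each supremum is over the class. Thus $A^*$ treats disagreement labels as free, and $D^*$ treats agreement labels as free. Logarithms are natural unless a base is shown, and all implied constants are universal.

## 4 How Many Labels of Each Kind Are Needed?

**Theorem 1 (Minimax label counts).** *Let $M\ge2$, $G\ge1$, $0<q\le1/4$, $0<\tau\le q/4$, $q\le\nu\le1$, and $0<\delta\le1/10$. Put $\Lambda=\min\{G,\log_2M\}$. Then*

$$
D^*=\Theta\left(\frac{Gq^2}{\tau^2}\log\frac M\delta\right),\qquad
A^*=\begin{cases}0,&G=1,\\[2pt]\Theta\left(\dfrac{G\nu}{\tau^2}\log\dfrac\Lambda\delta\right),&G\ge2.\end{cases} \tag{3}
$$

*A single selector attains both rates, and $T^*=\Theta(D^*+A^*)$.*

Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds. Setting $\nu=1$ gives (1). Setting also $M=2$ and $G\in\{1,2\}$ recovers the separation of Anonymous (2027).

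The theorem shows which part of the quadratic savings survives a second group. For $G=2$ and $\nu=1$, the cost is $\Theta(\tau^{-2}[q^2\log M+\log(1/\delta)])$. The confidence term loses its factor $q^2$, while the candidate term keeps it.

**Where the double logarithm comes from.** Divide the groups into $2j$ blocks. In each of $j$ unknown blocks, raise the shared error of one unknown group. Give each candidate an advantage on a different set of $j$ blocks, so that the only acceptable candidate covers all the raised groups. Finding all $j$ of them costs a factor $\log j$ per group. The construction uses $\binom{2j}{j}$ candidates, which permits $j$ of order $\Lambda$.

**Adaptive allocation is necessary.** Uniform within-group sampling is optimal for two candidates and two groups. With many groups, every fixed allocation is suboptimal.

**Proposition 1 (Fixed allocations).** *Under the conditions of Theorem 1, take $M=2$ and $G\ge2$. If the metadata determine an admissible selector's number of agreement queries in each group, then it makes $\Omega(G\nu\tau^{-2}\log G)$ agreement queries on some instance.*

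The proof is in Appendix D.

## 5 Selection with a Constant Number of Probes per Group

### 5.1 A problem with shared unknown levels

Suppose that $d\in\mathbb R^{M\times G}$ is known and $c\in\mathbb R^G$ is unknown. As in (2), write $W_m=\max_g(d_{mg}+c_g)$ and $W^*=\min_mW_m$. An *$(\varepsilon,\eta)$-probe* of group $g$ returns an independent draw $Z$ from a law $Q_g$ satisfying

$$
Q_g\big(|Z-c_g|>\varepsilon\big)\le\eta. \tag{4}
$$

The laws are unknown but are supported on a known finite set. An *environment* is a tuple $\omega=(c,Q_1,\dots,Q_G)$ satisfying (4).

**Theorem 2 (Linear probe complexity).** *Fix $d$, $\varepsilon>0$, $\gamma\in(0,1)$, and an interval $I$ of length $10\varepsilon$. Set*

$$
J=1+\left\lfloor\log_2\frac{11M}{\gamma}\right\rfloor,\qquad \eta=\frac{\gamma}{128J^3}. \tag{5}
$$

*There is a randomized procedure that makes at most $27G/\gamma$ $(\varepsilon,\eta)$-probes and returns an index $\widehat m$ and an interval $\widehat I$ of length $5\varepsilon$. In every environment with $W^*\in I$, it makes at most $54G$ probes in expectation, and*

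$$
\mathbb P\big(W^*\in\widehat I\text{ and }W_{\widehat m}\in\widehat I\big)\ge1-10\gamma.
$$

The label cost of a probe is proportional to $\log(1/\eta)=O(\log(2\log_2M/\gamma))$. This produces the double logarithm in the upper bound.

### 5.2 A procedure for a known prior

By the minimax theorem, it suffices to handle every finitely supported prior on environments with $W^*\in I$. Let $m(\omega)$ be the least optimal index in $\omega$, and let $t(\omega)=\varepsilon\lceil W^*(\omega)/\varepsilon\rceil$. We call $(m(\omega),t(\omega))$ the *key* of $\omega$. There are at most $11M$ keys. The key determines a ceiling on every shared level:

$$
X_g(\omega)=t(\omega)-d_{m(\omega)g}\ \ge\ c_g(\omega). \tag{6}
$$

Say that $\omega$ *refutes* $\omega'$ in group $g$ if $c_g(\omega)>X_g(\omega')+2\varepsilon$.

**Algorithm 1: Selection under a prior**

Input: $d$, $\varepsilon$, $\gamma$, and a finitely supported prior. Throughout, $\mu$ denotes the current posterior. Choices among groups and thresholds follow any fixed rule.

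1. While some $g$ and $x\in\mathbb R$ satisfy $\mu(X_g\le x)\,\mu(c_g>x+2\varepsilon)>J/G$, run the sequential test of Appendix A.2 on such a pair.
2. Let $H$ be the set of environments whose key now has posterior probability at least $\gamma/(11M)$. Keep $H$ fixed and define
$$e_g(\mu)=(\mu\otimes\mu)\{(\omega,\omega'):\omega'\in H,\ \omega\text{ refutes }\omega'\text{ in }g\}.$$
3. While some group has $e_g(\mu)>\gamma/G$, probe such a group once.
4. Draw $\omega'\sim\mu$. Return $m(\omega')$ and $[t(\omega')-3\varepsilon,\ t(\omega')+2\varepsilon]$.

**Why the probe count is linear.** Each test in step 1 has constant expected cost and reveals $\Omega(J/G)$ nats about the key. The key has entropy at most $J$, so $O(G)$ tests suffice. The refutations in a group can then be covered by $J$ product sets, each of probability at most $2J/G$. Their total already has the factor $1/G$ needed for a union bound. Step 3 only has to reduce it by a further factor polynomial in $J/\gamma$, and a constant expected number of probes does so. Appendix A gives the proof.

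### 5.3 From probes to labels

Theorem 1 does not assume that $d$ is known, and estimating all its entries reliably would introduce a factor $\log G$. We instead form a preliminary estimate $\widehat d$ and move its error into the shared levels:

$$
\widetilde c_g=c_g+\min_j\big(d_{jg}-\widehat d_{jg}\big). \tag{7}
$$

The sum $\widehat d_{mg}+\widetilde c_g$ never exceeds $R_{mg}$, however poor the estimate is. Hence $\widehat d$ needs to be accurate only in one worst group for each candidate. Fresh labels supply probes of $\widetilde c$, and repeated use of Theorem 2 halves the interval until it has length $\tau/2$ (Appendix B).

The argument also applies without classifiers.

**Corollary 1 (Max-min grouped bandits).** *Consider $G\ge2$ arms with rewards in $[0,1]$ and a known list of $M\ge2$ nonempty sets of arms. The value of a set is its smallest mean. For $0<\tau\le1/16$ and $0<\delta\le1/10$, the minimax expected number of pulls needed to return a set within $\tau$ of the largest value, with probability at least $1-\delta$, is $\Theta(G\tau^{-2}\log(\Lambda/\delta))$. The worst case is over lists and reward laws.*

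*Proof.* If $G\le\log_2M$, uniform sampling gives the upper bound. Otherwise, randomly round each reward to a bit with the same mean. Let $-c_g$ be the mean of arm $g$. Put $d_{mg}=0$ if set $m$ contains $g$, and $d_{mg}=-1$ otherwise. Then $-W_m$ is the value of set $m$. Apply Lemma 2 with sample means as probes; the costs sum as in (17) with $\nu=1$.

For the lower bound, take Appendix C.2 with $q=1/4$ and $\nu=1$. Treat each agreement stratum as an arm whose reward is one minus the label. Associate candidate $S$ with the arms in the blocks outside $S$. The acceptable sets are exactly the acceptable candidates, so (19) applies. □

## 6 Discussion

The number of candidates affects the two label budgets differently. It enters the disagreement budget through $q^2\log M$ and the agreement budget through at most $\nu\log\log M$. Under adaptive allocation, both budgets are linear in $G$ once $G\ge\log_2M$.

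The upper-bound proof uses only (2), bounded losses, finitely many labels, and $\tau\le\min\{q,\nu\}$. It therefore covers multiclass candidates with any loss in $[0,1]$ determined by the prediction and the label. It also applies to every finite audit pool, by sampling with replacement within strata. The rate for $A^*$ remains valid when $4\tau\le\nu<q$, since the lower bound can be applied with $q$ replaced by $\nu$.

**Limitations.** The optimal selector comes from a minimax argument, and we do not show that it can be computed in polynomial time. The results concern worst-case expected query counts, and the constants are not optimized. The lower bounds are proved for the oracle model; on a small pool, labeling every point may cost less. We do not determine $D^*$ when $\nu$ is much smaller than $q$.

## A Linear Probe Complexity

We prove Theorem 2. Until Appendix A.5, the true environment $\omega$ is drawn from a finitely supported prior on environments with $W^*\in I$, and probabilities include this draw.

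### A.1 Compatible environments and medians

**Lemma 1 (Compatible keys).** *If neither of $\omega,\omega'$ refutes the other in any group, then*

$$
t(\omega')-3\varepsilon\le W^*(\omega)\le W_{m(\omega')}(\omega)\le t(\omega')+2\varepsilon.
$$

*Proof.* The last inequality restates $c_g(\omega)\le X_g(\omega')+2\varepsilon$ for all $g$. Exchanging the environments gives

$$
W^*(\omega')\le W_{m(\omega)}(\omega')\le t(\omega)+2\varepsilon.
$$

The right side is a multiple of $\varepsilon$, so $t(\omega')\le t(\omega)+2\varepsilon<W^*(\omega)+3\varepsilon$. □

If the median of $2n-1$ probes is more than $\varepsilon$ from $c_g$, then so are at least $n$ of the probes. In every environment, therefore,

$$
\mathbb P\big(|\text{median of }2n-1\text{ probes}-c_g|>\varepsilon\big)\le\binom{2n-1}{n}\eta^n\le(4\eta)^n. \tag{8}
$$

Note that (5) implies $4\eta\le1/8$.

### A.2 The cost of step 1

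Condition on the history before a test. Let $(g,x)$ be the chosen pair and put

$$
p=\mu(X_g\le x),\qquad \beta=\mu(c_g>x+2\varepsilon),
$$

so that $p\beta>J/G$. Consider a fresh sequence of probes of $g$. Let $S_n$ be the event that, for every $1\le i\le n$, the median of its first $2i-1$ entries exceeds $x+\varepsilon$. Let $s_n$ be the probability of $S_n$ given the history. This number is determined by $\mu$.

In an environment with $c_g>x+2\varepsilon$, (8) shows that $S_n$ has probability at least $1-\sum_{i\ge1}8^{-i}\ge1/2$. Hence $s_n\ge\beta/2>0$ for all $n$.

**The test.** Take the least $n\ge1$ with $s_n\ge2^{-n}$. Probe $g$ until one of $S_1,\dots,S_n$ fails or $2n-1$ probes have been made.

The expected number of probes is

$$
1+2\sum_{i=1}^{n-1}s_i\le1+2\sum_{i\ge1}2^{-i}=3. \tag{9}
$$

By (6), $X_g\le x$ implies $c_g\le x$. Thus (8) gives

$$
s':=\mathbb P(S_n\mid X_g\le x)\le8^{-n}\le s_n/4.
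$$

The event $\{X_g\le x\}$ is determined by the key, and $S_n$ is determined by the test's transcript. By data processing, the mutual information between the key and the transcript is at least that between the indicators of these events. The latter is at least

$$
p\,\mathrm{kl}(s',s_n)\ge p\big(\sqrt{s_n}-\sqrt{s'}\big)^2\ge\frac{ps_n}4\ge\frac{p\beta}8>\frac J{8G}.
$$

Here $\mathrm{kl}$ is binary relative entropy, and the first inequality follows from the Hellinger bound $\mathrm{KL}(P,Q)\ge\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.

Each test thus lowers the posterior entropy of the key by at least $J/(8G)$ in conditional expectation. That entropy is nonnegative and starts at no more than $\log(11M)\le J$. Summing over tests yields

$$
\frac J{8G}\sum_{i\ge1}\mathbb P(\text{an }i\text{th test is run})\le J.
$$

By (9), step 1 makes at most $24G$ probes in expectation. In particular, it ends almost surely.

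### A.3 The cost of step 3

Condition on the history at the end of step 1, and call the posterior at that time $\mu_0$. It satisfies

$$
\mu_0(X_g\le x)\,\mu_0(c_g>x+2\varepsilon)\le J/G\qquad\text{for all }g,x. \tag{10}
$$

**Covering the refutations.** Fix $g$ and define $r(\omega')=\mu_0(X_g\le X_g(\omega'))$. Since $X_g$ depends only on the key, every $\omega'\in H$ has $r(\omega')\ge\gamma/(11M)>2^{-J}$. The sets

$$
U_j=\{\omega'\in H:2^{-j}<r(\omega')\le2^{1-j}\},\qquad j=1,\dots,J,
$$

therefore partition $H$. Discard the empty ones. Put $x_j=\min_{U_j}X_g$ and $V_j=\{c_g>x_j+2\varepsilon\}$.

Evaluating $r$ at a maximizer of $X_g$ on $U_j$ gives $\mu_0(U_j)\le2^{1-j}$. Evaluating it at a minimizer gives $\mu_0(X_g\le x_j)>2^{-j}$. By (10),

$$
\mu_0(U_j)\,\mu_0(V_j)\le2J/G. \tag{11}
$$

Any environment that refutes a member of $U_j$ in group $g$ belongs to $V_j$.

**Bounding the probes of one group.** Draw in advance the sequence of responses that each group will give in step 3. Let $N_g$ count the probes of $g$ in that step, and fix $n\ge1$. Let $\sigma$ be the time just before the $(2n)$th probe of $g$, with $\sigma=\infty$ if there is no such probe. Write $\mu_\sigma$ for the posterior at this time.

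Let $\widehat Z$ be the median of the first $2n-1$ responses in the sequence for $g$, and define the set of environments

$$
O=\{|\widehat Z-c_g|>\varepsilon\}.
$$

When $\sigma<\infty$, the history at time $\sigma$ determines $O$.

If one environment refutes another in $g$, their values of $c_g$ differ by more than $2\varepsilon$, by (6). At least one of the two then belongs to $O$. On $\{\sigma<\infty\}$, it follows that

$$
\frac\gamma G<e_g(\mu_\sigma)\le\sum_j\Big[\mu_\sigma(U_j\cap O)\,\mu_\sigma(V_j)+\mu_\sigma(U_j)\,\mu_\sigma(V_j\cap O)\Big]. \tag{12}
$$

For any set $F$ of environments fixed at the end of step 1, the tower property and (8) give

$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{\sigma<\infty}\,\mu_\sigma(F)\big]&\le\mu_0(F),\\
\mathbb E\big[\mathbf 1_{\sigma<\infty}\,\mu_\sigma(F\cap O)\big]&\le\mathbb P\big(\omega\in F,\ |\widehat Z-c_g(\omega)|>\varepsilon\big)\le(4\eta)^n\mu_0(F).
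\end{aligned} \tag{13}
$$

Take square roots in (12), use subadditivity of the square root, and take expectations on $\{\sigma<\infty\}$. Cauchy–Schwarz, (13), and (11) bound each of the at most $2J$ resulting terms by $(4\eta)^{n/2}\sqrt{2J/G}$. Therefore

$$
\mathbb P(N_g\ge2n)=\mathbb P(\sigma<\infty)\le\sqrt{\frac{8J^3}\gamma}\,(4\eta)^{n/2}\le2^{-n},
$$

where the last step uses $4\eta=\frac14\cdot\frac{\gamma}{8J^3}$. Hence

$$
\mathbb EN_g\le1+2\sum_{n\ge1}\mathbb P(N_g\ge2n)\le3.
$$

Together with step 1, Algorithm 1 makes at most $27G$ probes in expectation.

### A.4 Correctness under the prior

There are at most $11M$ keys, so $\mu_0(H^c)\le\gamma$. Given the final history, the true environment $\omega$ and the draw $\omega'$ are independent with common law $\mu$. Consequently $\mathbb P(\omega'\notin H)=\mathbb P(\omega\notin H)\le\gamma$. The stopping condition of step 3 now gives

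$$
\mathbb P(\omega\text{ refutes }\omega'\text{ in some group})\le\gamma+\mathbb E\sum_ge_g(\mu)\le2\gamma.
$$

The pair is exchangeable, so the reverse event has the same probability. By Lemma 1, the returned interval contains both $W^*$ and $W_{\widehat m}$ except with probability $4\gamma$.

### A.5 Removing the prior

*Proof of Theorem 2.* Stop Algorithm 1 if it is about to exceed $27G/\gamma$ probes, and in that case return the output associated with an arbitrary key. By Markov's inequality, the failure probability is now at most $5\gamma$. Under the prior, the loss

$$
\mathcal L=\frac{\mathbf 1\{\text{failure}\}}{5\gamma}+\frac{\text{number of probes}}{27G}
$$

has expectation at most 2.

Consider the deterministic decision trees of depth at most $27G/\gamma$ whose leaves are labeled by keys. There are finitely many, because probes take values in a known finite set. The truncated algorithm is a mixture of these trees. Thus, for every finitely supported prior, some tree has expected loss at most 2.

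For an environment $\omega$ with $W^*\in I$, let $K_\omega$ be the set of mixtures of trees with $\mathbb E_\omega\mathcal L\le2$. This is a closed subset of a compact simplex. By von Neumann's minimax theorem for finite games, any finitely many of the sets $K_\omega$ intersect. Compactness gives a mixture belonging to all of them. Both terms of $\mathcal L$ are nonnegative, so in each such environment this mixture fails with probability at most $10\gamma$ and makes at most $54G$ probes in expectation. □

## B Upper Bounds

### B.1 Estimating the two contributions

We use the two-part estimator of Rittler and Chaudhuri (2023). Let $q_g\le q$ be the disagreement mass of group $g$. The known masses let us sample from either region of the group by drawing a stratum and querying it. A region of mass zero needs no queries.

An agreement sample, scaled by $1-q_g$, gives a loss in $[0,1]$ with mean $c_g$. Its variance is at most $c_g\le W^*\le\nu$. For $0<\xi\le1$ and $0<\eta\le1/2$, Bernstein's inequality gives an estimate of $c_g$ with error at most $\xi$, except with probability $\eta$, from

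$$
O\left(\frac{\nu+\xi}{\xi^2}\log\frac2\eta\right)\quad\text{agreement labels.} \tag{14}
$$

A disagreement sample, scaled by $q_g$, gives a loss in $[0,q]$ with mean $d_{mg}$ for every $m$. Hoeffding's inequality and a union bound give estimates of $d_{1g},\dots,d_{Mg}$ that all have error at most $\xi$, except with probability $\eta$, from

$$
O\left(\frac{q^2}{\xi^2}\log\frac{2M}\eta\right)\quad\text{disagreement labels.} \tag{15}
$$

If $\xi\ge q$, use the estimate zero and no labels. Rounding sample sizes up therefore affects only the constants in (14) and (15).

Suppose $G\le\log_2M$. Apply both estimators in every group with $\xi=\tau/4$ and $\eta=\delta/(2G)$. With probability at least $1-\delta$, all risks are estimated within $\tau/2$, and the empirical minimizer has regret at most $\tau$. Since $G=\Lambda\le M$, the costs are those in (3). For $G=1$, the minimizer does not depend on the estimate of $c_1$, so the agreement queries are omitted.

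It remains to treat $G>\log_2M$. Put $\ell=\log(\log_2M/\delta)$, so that $\ell\ge\log10$.

### B.2 Refining the interval

**Lemma 2 (Successive refinement).** *In the problem of Section 5.1, suppose that $W^*\in[-1,1]$, $\tau\le1$, and probes of any accuracy and reliability are available. There is a procedure that returns $\widehat m$ with $W_{\widehat m}\le W^*+\tau/2$ with probability at least $1-\delta/2$. It has stages $i=R,R-1,\dots,0$. Stage $i$ makes at most $324G$ $(\varepsilon_i,\eta_i)$-probes in expectation, where*

$$
\varepsilon_i=2^i\tau/10<2/5,\qquad \log(1/\eta_i)=O(\ell+i).
$$

*Proof.* Let $R$ be the least integer with $\varepsilon_R\ge1/5$. Set $\gamma_i=2^{-i}\delta/40$, and let $\eta_i$ be given by (5) with $\gamma=\gamma_i$. The stated bound on $\log(1/\eta_i)$ follows.

Stage $R$ applies Theorem 2 to an interval of length $10\varepsilon_R$ containing $[-1,1]$. Each later stage applies it to the preceding output interval, whose length is $5\varepsilon_{i+1}=10\varepsilon_i$. Return the index from stage 0.

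The probability that stage $i$ is the first to fail is at most $10\gamma_i$. These probabilities sum to at most $\delta/2$. If no stage fails, $W^*$ and $W_{\widehat m}$ lie in an interval of length $5\varepsilon_0=\tau/2$.

The input interval at stage $i$ misses $W^*$ with probability at most $\sum_{i'>i}10\gamma_{i'}\le10\gamma_i$. On that event, use the deterministic cap from Theorem 2. The expected probe count at stage $i$ is then at most $54G+10\gamma_i\cdot27G/\gamma_i=324G$. □

### B.3 Unknown disagreement risks

In each group, form $\widehat d_{1g},\dots,\widehat d_{Mg}$ using (15) with $\xi=\tau/4$ and $\eta=\delta/(2M)$. This costs $O(Gq^2\tau^{-2}\log(M/\delta))$ disagreement labels. Define $\widetilde c$ by (7), and let $\widetilde W_m=\max_g(\widehat d_{mg}+\widetilde c_g)$. For every realization of $\widehat d$,

$$
-q\le\widehat d_{mg}+\widetilde c_g\le d_{mg}+c_g\le1.
$$

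For the analysis, fix a true worst group $g(m)$ for each candidate. With probability at least $1-\delta/2$, all the estimates in these at most $M$ groups have error at most $\tau/4$. On that event, $\widehat d_{m,g(m)}\ge d_{m,g(m)}-\tau/4$ and $\widetilde c_{g(m)}\ge c_{g(m)}-\tau/4$. Hence

$$
W_m-\tau/2\le\widetilde W_m\le W_m\qquad\text{for all }m. \tag{16}
$$

Condition on $\widehat d$. To probe $\widetilde c_g$, take fresh estimates $c'_g$ and $d'_{1g},\dots,d'_{Mg}$ from (14) and (15), with parameters $(\varepsilon/2,\eta/2)$. Return

$$
c'_g+\min_j\big(d'_{jg}-\widehat d_{jg}\big).
$$

This is an $(\varepsilon,\eta)$-probe. Its range is a finite set determined by $\widehat d$, the metadata, and the sample sizes.

Apply Lemma 2 to $(\widehat d,\widetilde c)$. With probability at least $1-\delta$, both its conclusion and (16) hold. Then

$$
W_{\widehat m}\le\widetilde W_{\widehat m}+\tau/2\le\min_m\widetilde W_m+\tau\le W^*+\tau.
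$$

The selector is thus admissible. Its expected label counts satisfy

$$
\begin{aligned}
\mathbb EN_A&=O\left(G\sum_{i\ge0}\Big(\frac{\nu}{4^i\tau^2}+\frac1{2^i\tau}\Big)(\ell+i)\right)=O\left(\frac{G\nu\ell}{\tau^2}\right),\\
\mathbb EN_D&=O\left(G\sum_{i\ge0}\frac{q^2}{4^i\tau^2}\big(\log M+\ell+i\big)\right)=O\left(\frac{Gq^2}{\tau^2}\log\frac M\delta\right),
\end{aligned} \tag{17}
$$

using $\tau\le\nu$ and $\ell\le\log(M/\delta)$. This proves both upper bounds for one selector.

## C Lower Bounds

Fix an admissible selector. Within each construction, all instances have the same metadata. If a construction has fewer than $M$ candidates, add duplicates and identify each duplicate with its original.

### C.1 An averaged change of measure

We use Lemma 1 of Kaufmann et al. (2016). Let $P,P'$ have the same metadata and mutually absolutely continuous label laws $P_s,P'_s$ on each stratum. For an almost surely terminating selector making $N_s$ queries to $s$, and any event $E$ determined by its output,

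$$
\sum_s\mathbb E_P[N_s]\,\mathrm{KL}(P_s,P'_s)\ge\mathrm{kl}\big(P(E),P'(E)\big). \tag{18}
$$

We also use the standard bound $\mathrm{kl}(x,y)\le(x-y)^2/[y(1-y)]$.

**Lemma 3 (Averaged change of measure).** *Let $(P,P',E,\Gamma)$ be random with finitely many values, with $P,P',E$ as above. Suppose $P$ and $P'$ differ only on the set $\Gamma$ of strata, where $\mathrm{KL}(P_s,P'_s)\le\kappa$. If the average of $P(E)$ is at least $0.45$ and the average of $P'(E)$ is at most $y\le1/10$, then the average of $\mathbb E_P\sum_{s\in\Gamma}N_s$ is at least $\log(1/y)/(7\kappa)$.*

*Proof.* Average (18) and use joint convexity of $\mathrm{kl}$. Since $\mathrm{kl}(x,y')\ge x\log(1/y')-\log2$, the averaged right side is at least $0.45\log(1/y)-\log2$. For $y\le1/10$, this is at least $\frac17\log(1/y)$. □

### C.2 Agreement labels

Let $G\ge2$ and set

$$
j=\min\left\{\left\lfloor\frac G2\right\rfloor,\left\lfloor\frac{1+\log_2M}2\right\rfloor\right\},\qquad b=\left\lfloor\frac G{2j}\right\rfloor,\qquad h=2\tau,\qquad a=\frac\nu4.
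$$

Then $j\ge\max\{1,\Lambda/3\}$, $b\ge G/(4j)$, and $h\le q/2\le\min\{1/8,\nu/2\}$.

Form $2j$ blocks of $b$ groups. In any remaining group, all predictions and labels are zero. The candidates are the $j$-element sets $S$ of blocks. Their number is $\binom{2j}j\le2^{2j-1}\le M$.

Each group in a block has two strata.

- The disagreement stratum has mass $h$ and label zero. Candidate $S$ predicts zero there if $S$ contains the block, and one otherwise.
- The agreement stratum has mass $1-h$ and prediction zero. Its label mean is $p_0=a/(1-h)$, or $p_1=(a+h)/(1-h)$ if the group is *raised*.

For these groups,

$$
R_{Sg}=a+h\,\mathbf 1\{g\text{ is raised}\}+h\,\mathbf 1\{\text{the block of }g\text{ is not in }S\}.
$$

Suppose at most $j$ blocks contain a raised group. Then $W_S=a+h$ if $S$ contains all those blocks, and $W_S=a+2h$ otherwise. Thus $W^*\le\nu$, and a candidate is acceptable exactly when it contains all those blocks. Also,

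$$
\mathrm{kl}(p_0,p_1)\le\frac{h^2}{(a+h)(1-a-2h)}\le\frac{32\tau^2}\nu.
$$

Choose a uniformly random sequence of $j$ distinct blocks, and a uniform group $g_i$ in the $i$th of them. Let $P'$ raise $g_1,\dots,g_j$, and let $P$ raise only $g_1,\dots,g_{j-1}$. Let $\Gamma$ consist of the agreement stratum of $g_j$. Let $E$ be the event that the output contains the blocks of $g_1,\dots,g_{j-1}$ but not that of $g_j$.

Given $g_1,\dots,g_{j-1}$, the last block is uniform among the other $j+1$ blocks. An acceptable output under $P$ contains exactly one of these. The average of $P(E)$ is therefore at least $(1-\delta)j/(j+1)\ge0.45$.

Given the unordered set $\{g_1,\dots,g_j\}$, each member is equally likely to be last. The corresponding $j$ events $E$ are disjoint, and each is an error under $P'$. The average of $P'(E)$ is therefore at most $\delta/j$.

Finally, given $g_1,\dots,g_{j-1}$, the group $g_j$ is uniform among $(j+1)b\ge G/4$ groups. The average number of queries to $\Gamma$ under $P$ is at most $4/G$ times the selector's worst-case expected agreement count. Lemma 3 yields

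$$
A^*\ge\frac{G\nu}{896\,\tau^2}\log\frac j\delta\ge\frac{G\nu}{1792\,\tau^2}\log\frac\Lambda\delta. \tag{19}
$$

The last step uses $j\ge\Lambda/3$ and $\Lambda/\delta\ge10$.

### C.3 Disagreement labels: one hidden weakness per candidate

Now let $j=\min\{M-1,\lceil G/2\rceil\}$ and use $j+1$ candidates. Put $\zeta=3\tau/q\le3/4$. In every group, mass $1-q$ has all predictions and labels zero. The remaining mass is uniform over the nonconstant vectors in $\{0,1\}^{j+1}$. All risks are at most $q\le\nu$.

In a *neutral* group, disagreement labels are fair coins, so every risk is $q/2$. In a group that *targets* candidate $m$, each disagreement label differs from $m$'s prediction with probability $(1+\zeta)/2$. Candidate $m$ then has risk $q/2+3\tau/2$. Any other candidate matches $m$ on at most half of the nonconstant vectors, so its risk is at most $q/2$. As long as some candidate is untargeted, every targeted candidate has regret greater than $\tau$.

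Choose a uniform ordering $m_1,\dots,m_{j+1}$ of the candidates and, independently, a uniform sequence $g_1,\dots,g_j$ of distinct groups. Under $P'$, group $g_i$ targets $m_i$ for every $i\le j$. Under $P$, this holds only for $i<j$. All other groups are neutral. Let $E$ be the event of returning $m_j$, and let $\Gamma$ be the disagreement strata of $g_j$. On these strata,

$$
\mathrm{KL}(P_s,P'_s)\le\frac{\zeta^2}{1-\zeta^2}\le\frac{27\tau^2}{q^2}.
$$

Given the first $j-1$ pairs $(g_i,m_i)$, candidate $m_j$ is uniform among the two candidates untargeted under $P$. Hence the average of $P(E)$ is at least $(1-\delta)/2\ge0.45$. Under the same conditioning, $g_j$ is uniform among $G-j+1\ge G/2$ groups.

Given the unordered set of all $j$ pairs, $m_j$ is uniform among $j$ candidates that are unacceptable under $P'$. Hence the average of $P'(E)$ is at most $\delta/j$. Lemma 3 gives

$$
D^*\ge\frac{Gq^2}{378\,\tau^2}\log\frac{\min\{M-1,\lceil G/2\rceil\}}\delta. \tag{20}
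$$

### C.4 Disagreement labels: many candidates per group

Let $k=\lfloor\frac1{20}\log_2(M/(2G))\rfloor$ and suppose $k\ge1$. We show that

$$
D^*\ge10^{-10}\,\frac{Gq^2k}{\tau^2}. \tag{21}
$$

**Three separated cosets.** Put $L=800k$. Choose $u_1,\dots,u_L\in\mathbb F_2^{20k}$ successively, each different from all sums of at most $k-1$ earlier vectors, including the empty sum. This is possible because there are at most $(eL/k)^k<2^{20k}$ such sums. Any $k$ of the chosen vectors are linearly independent. Define

$$
C_0=\big\{(\langle x,u_s\rangle)_{s=1}^L:x\in\mathbb F_2^{20k}\big\}.
$$

For a uniform element of any coset of $C_0$, any $k$ coordinates are independent fair bits.

Take independent uniform $w_1,w_2\in\mathbb F_2^L$. Each of $w_1$, $w_2$, and $w_1+w_2$ is uniform. By Hoeffding's inequality, the probability that one of them is within Hamming distance $0.4L$ of $C_0$ is at most $3\cdot2^{20k}e^{-16k}<1$. We can therefore fix cosets $C_1,C_2$ such that words from different members of $\{C_0,C_1,C_2\}$ have distance greater than $0.4L$.

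**The instances.** The candidates are the pairs $(i,f)$ with $1\le i\le G$ and $f\in C_1\cup C_2$. There are at most $2G\cdot2^{20k}\le M$ of them. Put $\zeta=4\tau/q\le1$. An instance is specified by a word $z_g\in\mathbb F_2^L$ for each group. Group $g$ consists of the following cells.

- One cell has mass $1-q$, with all predictions and labels zero.
- One cell has mass $q/3$ and label zero. Candidate $(i,f)$ predicts $\mathbf 1\{i=g\}$.
- For $1\le s\le L$ and $v\in\{0,1\}$, the *code cell* $(s,v)$ has mass $q/(3L)$. Its label equals $z_{gs}$ with probability $(1+\zeta)/2$. Candidate $(i,f)$ predicts $f_s$ if $i=g$, and $v$ otherwise.

Cells with equal prediction vectors form one stratum. We answer a stratum query by choosing one of its cells with probability proportional to mass. Every coordinate takes both values on $C_1$, so every code-cell query is a disagreement query. The disagreement mass and all risks are at most $q$.

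Candidate $(i,f)$ has risk $q/3$ in every group $g\ne i$, since it makes opposite predictions on the two cells at each position. Its risk in group $i$ is at least $q/3$. Thus

$$
W_{(i,f)}=\frac q3+\frac{2q}3\left[\frac{1-\zeta}2+\zeta\,\frac{\operatorname{dist}(f,z_i)}L\right].
$$

Under $\mathbb P_0$, draw all the $z_g$ independently and uniformly from $C_0$. For $a\in\{1,2\}$, let $\mathbb P_{i,a}$ instead draw $z_i$ uniformly from $C_a$. Let $E_{i,a}$ be the event that the output belongs to $\{i\}\times C_a$.

Under $\mathbb P_{i,a}$, candidate $(i,z_i)$ has distance zero. Every candidate outside $\{i\}\times C_a$ has regret greater than $(2q/3)(0.4\zeta)=16\tau/15$. Consequently

$$
\mathbb P_{i,a}(E_{i,a})\ge0.9. \tag{22}
$$

**Simulating labels with few reads.** Set $\alpha=10^{-8}$ and $n_0=\lfloor\alpha/\zeta^2\rfloor$. The two cells at position $(g,s)$ can draw their labels from one i.i.d. sequence. Let $Q^0,Q^1$ be the laws of its first $n_0$ labels when $z_{gs}=0,1$, and let $\rho$ be their total variation distance.

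If $n_0=0$, then $\rho=0$. Otherwise $\zeta^2\le\alpha$, the divergence per label is at most $8\zeta^2$, and Pinsker's inequality gives $\rho\le2\sqrt\alpha$. In either case we can write $Q^z=(1-\rho)\overline Q+\rho\widetilde Q^z$, with $\overline Q$ independent of $z$.

Before the run, mark each position independently with probability $\rho$. At a marked position, *read* $z_{gs}$ and draw the first $n_0$ labels from $\widetilde Q^{z_{gs}}$. At an unmarked position, draw them from $\overline Q$, and read $z_{gs}$ only if an $(n_0+1)$th label is requested. Generate all later labels using the value read. This produces the correct label laws.

Let $Y_i$ count the coordinates of $z_i$ that are read, and let $N_i$ count the code-cell queries in group $i$. Reading an unmarked position requires $n_0+1>\alpha/\zeta^2$ queries there. Markov's inequality gives

$$
\mathbb P_0(Y_i>k)\le\frac{\rho L+\zeta^2\,\mathbb E_0N_i/\alpha}k\le0.16+\frac{\zeta^2\,\mathbb E_0N_i}{\alpha k}.
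$$

Under both $\mathbb P_0$ and $\mathbb P_{i,a}$, each of the first $k$ coordinates read from $z_i$ is a fair bit given everything observed earlier in the simulation. The simulations therefore have the same law until a $(k+1)$th coordinate of $z_i$ is requested. It follows that

$$
\mathbb P_{i,a}(E_{i,a})\le\mathbb P_0(E_{i,a})+\mathbb P_0(Y_i>k).
$$

The $2G$ events $E_{i,a}$ are disjoint. Averaging over $(i,a)$ and using (22),

$$
0.9\le\frac1{2G}+0.16+\frac{\zeta^2\,\mathbb E_0N_D}{\alpha kG}.
$$

Hence $\mathbb E_0N_D\ge0.24\,\alpha kG/\zeta^2$. Some fixed instance attains at least this average, which proves (21).

### C.5 Combining the bounds

Let $j$ be as in Appendix C.3 and put $k_+=\max\{k,0\}$. We have $\min\{M,G\}\le2j$ and $\max\{1,M/G\}\le2^{20k_++21}$. The product of the two left sides is $M$, so

$$
\log\frac M\delta\le\log\frac j\delta+(20k_++22)\log2=O\left(\log\frac j\delta+k_+\right).
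$$

Thus (20) and (21) give the lower bound on $D^*$ in (3), and (19) gives the lower bound on $A^*$. Finally, $T^*\ge\max\{A^*,D^*\}$, while Appendix B attains both rates with one selector. This completes the proof of Theorem 1. □

## D Fixed Allocations

*Proof of Proposition 1.* For $G<100$, the claim follows from Theorem 1. Otherwise use Appendix C.2 with $j=1$, which has two blocks of $b=\lfloor G/2\rfloor$ groups. Suppose the selector takes $n_g$ agreement labels in group $g$, and put $n=\sum_gn_g$. Disagreement labels are identically zero, so the output is a randomized function of these $n$ labels.

Call $g$ *light* if $n_g\le2n/b$. Each block has at least $b/2$ light groups. Let $P_0$ be the law of the labels when no group is raised. For $i=1,2$, let $P_i$ be their law when one uniformly chosen light group of block $i$ is raised.

The acceptable candidates under $P_1$ and $P_2$ differ, so $\mathrm{TV}(P_1,P_2)\ge0.8$. For some $i$, therefore, $\mathrm{TV}(P_i,P_0)\ge0.4$ and

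$$
\chi^2(P_i,P_0)\ge4\,\mathrm{TV}(P_i,P_0)^2\ge0.64.
$$

Under $P_0$, the likelihood ratios for raising different groups are independent and have mean one. The ratio for group $g$ has second moment $(1+\kappa)^{n_g}$, where

$$
\kappa=\frac{(p_1-p_0)^2}{p_0(1-p_0)}=\frac{h^2}{a(1-a-h)}\le\frac{32\tau^2}\nu.
$$

Thus $\chi^2(P_i,P_0)\le(2/b)e^{2n\kappa/b}$. Combining the two estimates gives

$$
n\ge\frac b{2\kappa}\log(0.32\,b)=\Omega\left(\frac{G\nu}{\tau^2}\log G\right).\qquad\square
$$
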